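# What Tube-based Koopman MPC Can Certify: Exact Conditions and Convex Universality

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tube-based Koopman model predictive control (MPC) describes a nonlinear plant by a lifted linear model with constant matrices and a bounded residual. Its guarantees presuppose that the tightened constraints can be satisfied. This paper determines when some finite dictionary achieves this. The plant is continuous, the constraint and disturbance sets are compact, a continuous ancillary feedback is prescribed, and the residual bound must hold on the whole constraint set. Suppose that each facet of a polytopic constraint set is enforced by one lifted inequality. Then a compact family of plans can be made strictly feasible if and only if no zero-mean random input perturbation moves the expected state–input pair out of the interior of that set. The same duality gives the infimal constraint tightening over all dictionaries. Exact conditions are also obtained for general lifted inequalities, and for the nonemptiness assumption in the scheme of Zhang et al. With delayed measurements and general lifted inequalities, the architecture certifies exactly those families that have a safety certificate convex in the plan and nonincreasing under the shift. For $C^2$ data with suitable terminal ingredients, it therefore recovers the constraints of nonlinear robust MPC up to a margin quadratic in the planned input corrections. These are existence results, with no general bound on the size of the design.

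## 1 Introduction

Tube-based MPC handles bounded disturbances in a linear system by planning with a nominal model under tightened constraints [2,3]. Koopman methods map the state of a nonlinear system to observables whose evolution is approximately linear [4]. Zhang, Pan, Scattolini, Yu and Xu [1] combined the two in r-KMPC, which treats the residual of the lifted model as a disturbance and solves one quadratic program per step. Their guarantees assume that the tightened constraints still contain a neighborhood of the origin. They suggest meeting this assumption through the choice of observables and data, but give no criterion. The same issue arises in Koopman-based reachability, where [5] leaves the choice of lifting open and [6] compares given liftings.

Recent work shows that one cannot count on removing the residual. Under mild hypotheses, an exact lifted linear model containing the state exists only if all nonlinearities come from an autonomous subsystem [7]. In continuous time, a weak controllability condition forces the plant to be affine [8]. Several recent tube schemes use bilinear models instead [9,10]. However, a tube controller does not need an exact model. These results leave open what the linear architecture can guarantee with the best possible dictionary.

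This paper answers that question for a prescribed ancillary feedback, with strict constraint margins and a residual bound valid on the whole constraint set. There are two contributions.

The first is a set of necessary and sufficient conditions. On average, a linear model does not respond to a zero-mean input perturbation. It therefore cannot exclude a violation that such a perturbation produces on average. We prove that this is the only obstruction when each polytopic constraint has its own lifted inequality, and we give the corresponding condition for general lifted inequalities (Theorem 1). The proof constructs the observables as value functions and yields the infimal tightening over all dictionaries (Theorem 2). The scheme of [1] reads the state through a single matrix, which is more restrictive. Theorem 3 characterizes its nonemptiness assumption.

The second is a universality theorem. With delayed measurements and general lifted inequalities, constant matrices and a rigid tube can reproduce the feasible plans, up to any positive margin, of every robust MPC scheme with a convex certificate in the sense of Definition 4 (Theorem 4). For $C^2$ plants with suitable terminal ingredients, this includes all plans whose true worst-case constraint margin exceeds a quadratic term (Corollary 1). The input gain may depend on the state and change sign.

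Several tools are borrowed. Lifted constraints and delay observables appear in [4,5]. The duality is related to measure formulations of optimal control [11] and to Lagrangian relaxation of dynamic programs [12]. One-sided predictions are familiar from interval observers [13]. Convexification by a quadratic term is classical [14], and convex restrictions of robust nonlinear MPC are studied in [15].

Section 2 states the problem, Section 3 gives the results, Section 4 presents examples, and Section 5 concludes. Theorem 3 is proved in the Appendix.

**Notation.** The Minkowski sum is $\oplus$, the Euclidean norm is $\|\cdot\|$, and $x^{(i)}$ is a coordinate of $x$. Probability laws on a compact metric space carry the weak topology, in which they form a compact set. We use the following fact repeatedly.

**(P)** Let $\alpha$ and $\mu\ge0$ be continuous on a compact space, with $\alpha<t$ wherever $\mu=0$. Then $\alpha-\lambda\mu<t$ everywhere for all large $\lambda$.

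Indeed, $\mu$ is bounded away from zero on the compact set $\{\alpha\ge t\}$.

## 2 Control problem and preliminaries

### 2.1 Control problem

Consider
$$x^+=f(x,u)+w_o,\qquad (x,u)\in\Omega:=\mathcal X\times\mathcal U,\quad w_o\in\mathcal W_o. \tag{1}$$
The sets $\mathcal X\subset\mathbb R^n$ and $\mathcal U\subset\mathbb R^m$ are compact neighborhoods of the origin, and $\mathcal W_o$ is compact and contains the origin. The map $f$ is continuous with $f(0,0)=0$. Put $\mathcal Y=\mathcal X\cup(f(\Omega)\oplus\mathcal W_o)$.

Fix a continuous *ancillary law* $\kappa:\mathcal Y\to\mathbb R^m$ with $\kappa(0)=0$, and write $v=u-\kappa(x)$. In [1], $\kappa$ is the lifted gain composed with the dictionary.

The information state with $D\ge0$ delays is
$$\xi_k=\big(x_k,(x_{k-1},u_{k-1}),\dots,(x_{k-D},u_{k-D})\big)\in\Xi_D:=\mathcal Y\times\Omega^D.$$
The first component of $\xi$ is always denoted by $x$, and $\kappa(\xi):=\kappa(x)$. Let $\Gamma_D$ be the compact set of transitions $(\xi,u,\xi^+)$ allowed by (1). A *trajectory* is a sequence of consecutive transitions, so only its last state can lie outside $\mathcal X$.

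Fix a horizon $N\ge1$ and a radius $R>0$, and let
$$\mathcal C=\{c=(c_0,\dots,c_{N-1})\in\mathbb R^{Nm}:\|c\|\le R\}.$$
Set $c_k=0$ for $k\ge N$ and $\sigma c=(c_1,\dots,c_{N-1},0)$. A *plan* $(x,c)$ is the instruction to apply $u_k=\kappa(x_k)+c_k$ from the state $x$.

Throughout, $\mathcal P\subseteq\mathcal X\times\mathcal C$ is a compact, possibly empty, family of plans. The problem is to decide whether one tube-based Koopman controller can have all these plans as feasible solutions.

### 2.2 Tube-based Koopman MPC

**Definition 1 (Lifted model).** A lifted model with $D$ delays consists of a continuous map $\Psi:\Xi_D\to\mathbb R^{n_\psi}$, matrices $A,B,K$, and nonempty compact convex sets $\mathcal W,\mathcal Z$. We require that $\Psi(0)=0$, $K\Psi=\kappa$, $F=A+BK$ is Schur stable, $F\mathcal Z\oplus\mathcal W\subseteq\mathcal Z$, and
$$\Psi(\xi^+)-A\Psi(\xi)-Bu=\Psi(\xi^+)-F\Psi(\xi)-Bv\in\mathcal W\quad\text{on }\Gamma_D. \tag{2}$$

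The zero transition gives $0\in\mathcal W$, and hence $0\in\mathcal Z$. Nominal trajectories obey
$$\hat s_{k+1}=F\hat s_k+Bc_k,\qquad \hat u_k=K\hat s_k+c_k. \tag{3}$$
A *row* is a scalar affine function $r(s,u)$. Its tightening is $\bar r(s,u)=\max_{z\in\mathcal Z}r(s+z,u+Kz)$.

**Definition 2 (Certification).** Finitely many rows $r_i$ are *strictly feasible on* $\mathcal P$ if, for some $\eta>0$:

- $\bar r_i(0,0)\le-\eta$ for all $i$;
- whenever $\xi\in\Xi_D$ and $(x,c)\in\mathcal P$, some $\hat s_0\in\Psi(\xi)-\mathcal Z$ gives $\bar r_i(\hat s_k,\hat u_k)\le-\eta$ for all $i$ and all $k\ge0$.

A *design* is a lifted model with finitely many rows such that, for $\xi\in\Xi_D$ and $u\in\mathbb R^m$,
$$\max_i r_i(\Psi(\xi),u)<0\quad\Longrightarrow\quad (x,u)\in\operatorname{int}\Omega. \tag{4}$$
It *certifies* $\mathcal P$ if its rows are strictly feasible on $\mathcal P$.

The associated controller minimizes the usual quadratic nominal cost, with a Lyapunov terminal weight, over $\hat s_0\in\Psi(\xi)-\mathcal Z$ and $c\in\mathcal C$. Its constraints are $\bar r_i(\hat s_k,\hat u_k)\le-\eta/2$, of which only finitely many matter because $F$ is stable. With positive definite weights on $\hat s$ and $\hat u$, the argument of [1,2] gives recursive feasibility, constraint satisfaction, and convergence of $\Psi(\xi_k)$ to $\mathcal Z$. Observability and linear independence of the observables are then unnecessary, and we do not impose them.

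Suppose that $\Omega=\{\ell_i\le0\ \forall i\}$ is a polytope, with $\ell_i(x,u)=\theta_i^\top(x,u)-1$. A design is *direct* if each facet has a row with $r_i(\Psi(\xi),u)\ge\ell_i(x,u)$ for all $\xi,u$.

The r-KMPC scheme is a special direct design with $D=0$. It has a read-out matrix $C$, a compact set $\mathcal V$ containing $x-C\Psi(x)$ for all $x\in\mathcal Y$, and rows $r_i(s,u)=\max_{e\in\mathcal V}\ell_i(Cs+e,u)$. It certifies the empty family exactly when
$$C\mathcal Z\oplus\mathcal V\subset\operatorname{int}\mathcal X,\qquad K\mathcal Z\subset\operatorname{int}\mathcal U. \tag{5}$$
For $C$ of full row rank, this is the nonemptiness assumption [1, Assumption 5].

### 2.3 Balanced histories

A history records a plan issued $T$ steps ago and a trajectory that need not have followed it.

**Definition 3 (History).** A history consists of $T\in\{0,1,\dots,\infty\}$, a $T$-step trajectory $(\xi_{-j},u_{-j},\xi_{-j+1})$ ending at $\xi_0$, and remaining plans $p_{-j}\in\mathcal C$ with $p_{-j+1}=\sigma p_{-j}$. If $T<\infty$, we require $(x_{-T},p_{-T})\in\mathcal P$. Writing $[p]_0$ for the first block of $p$, define
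$$u_0=\kappa(x_0)+[p_0]_0,\qquad d_j=v_{-j}-[p_{-j}]_0\quad(j\ge1). \tag{6}$$
All variables at lags $j>T$ are set to zero. A random history is *balanced* if $\mathbb E\,d_j=0$ for every $j\ge1$. It is *pinned* if $\xi_0$ is almost surely constant.

If $T=\infty$, all $p_{-j}$ vanish because $\sigma^N=0$. In a random history, $T$, the plan and the trajectory may all be random.

The histories form a closed subset of a countable product of compact metric spaces, with $\{0,1,\dots,\infty\}$ compactified in the usual way. Each $d_j$ is continuous. Hence the balanced laws form a compact convex set, which contains the zero history with $T=\infty$.

## 3 Exact conditions for robust Koopman MPC

We first prove a duality between rows and balanced histories. We then characterize the designs and compare them with general convex schemes.

### 3.1 Koopman models from duality

**Lemma 1 (Obstruction).** If a row $r$ is strictly feasible on $\mathcal P$, then $\mathbb E\,r(\Psi(\xi_0),u_0)<0$ for every balanced history.

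**Proof.** Put $\Delta=\sum_{j\ge1}F^{j-1}Bd_j$. For $T<\infty$, take the nominal trajectory that Definition 2 provides for $(\xi_{-T},p_{-T})$. By (2) and (3), the error $e_k=\Psi(\xi_{k-T})-\hat s_k$ satisfies $e_0\in\mathcal Z$ and $e_{k+1}\in Fe_k+Bd_{T-k}+\mathcal W$. Thus, for some $z\in\mathcal Z$,
$$\Psi(\xi_0)=\hat s_T+z+\Delta,\qquad u_0=\hat u_T+K(z+\Delta). \tag{7}$$
For $T=\infty$, iterating (2) gives (7) with zero nominal terms, since $\Psi$ is bounded and $\mathcal Z$ is closed.

Let $(a,b)$ be the gradient of $r$. In both cases,
$$r(\Psi(\xi_0),u_0)\le-\eta+(a+K^\top b)^\top\Delta.$$
The $d_j$ are uniformly bounded and have zero mean, so $\mathbb E\Delta=0$. $\square$

**Lemma 2 (Realization).** Let finitely many functions $\phi_i(\xi,u)=h_i(\xi)+b_i^\top u$ be given, with $h_i$ continuous on $\Xi_D$. Suppose that $\mathbb E\,\phi_i(\xi_0,u_0)<0$ for every $i$ and every balanced history. Then some lifted model with $D$ delays has rows that are strictly feasible on $\mathcal P$ and satisfy
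$$r_i(\Psi(\xi),u)=\phi_i(\xi,u).$$
The dictionary contains $x$, the matrix $F$ is nilpotent, and $\mathcal W,\mathcal Z$ are boxes.

**Proof.** We construct a chain of observables for each $\phi=h+b^\top u$, dropping the index $i$.

*Step 1: finitely many multipliers.* The laws with $\mathbb E\phi\ge0$ and $\mathbb E d_1=\dots=\mathbb E d_L=0$ form compact sets that decrease with $L$ and have empty intersection. One of them is therefore empty. For this $L$, the convex hull of the compact set of vectors $(\phi(\xi_0,u_0),d_1,\dots,d_L)$ misses the ray $[0,\infty)\times\{0\}$.

Strict separation gives $\alpha\ge0$ and $H_1,\dots,H_L\in\mathbb R^m$ such that $\alpha\phi-\sum_jH_j^\top d_j$ has a negative maximum over all histories. Since $\phi$ is bounded on histories, we may increase $\alpha$ slightly and divide by it. Thus, for some $\eta>0$,
$$\phi(\xi_0,u_0)-\sum_{j=1}^LH_j^\top d_j\le-3\eta\quad\text{on every history}. \tag{8}$$
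Set $H_j=0$ for $j>L$.

*Step 2: finite depth.* Put $g_0=h+b^\top\kappa$. For a $k$-step trajectory ending at $\xi_0$ and for $c\in\mathcal C$, let
$$S_k=g_0(\xi_0)-\sum_{j=1}^kH_j^\top v_{-j},\qquad \beta_k(c)=b^\top c_k+\sum_{j=1}^kH_j^\top c_{k-j}.$$
For $T=k$, inequality (8) reads
$$S_k+\beta_k(c)\le-3\eta\quad\text{whenever }(x_{-k},c)\in\mathcal P. \tag{9}$$
There is also an $M\ge L+N$ such that
$$S_M\le-2\eta\quad\text{on every }M\text{-step trajectory}. \tag{10}$$
Otherwise, a diagonal subsequence of violating trajectories would converge to a history with $T=\infty$. As $S_M$ depends only on the last $L$ steps, this history would violate (8).

*Step 3: observables.* For $k=1,\dots,M$, define the Lipschitz functions
$$g_k(\xi)=\max_{(\zeta,u,\zeta^+)\in\Gamma_D}\Big\{g_{k-1}(\zeta^+)-H_k^\top(u-\kappa(\zeta))-\lambda\|\xi-\zeta\|\Big\}. \tag{11}$$
Unrolling (11) expresses $g_k(\xi)$ as a maximum over $k$ arbitrary transitions. The maximand is the expression $S_k$ minus $\lambda$ times a sum of mismatches. That sum vanishes exactly when the transitions form a trajectory starting at $\xi$. By (P), (9) and (10), a large $\lambda$ gives
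$$g_k(\xi)+\beta_k(c)\le-\eta\quad\text{for }(x,c)\in\mathcal P,\ 0\le k<M, \tag{12}$$
and $g_M\le-\eta$ on $\Xi_D$. Replace $g_M$ by the constant $-\eta$. By (11),
$$g_{k-1}(\xi^+)\le g_k(\xi)+H_k^\top v\quad\text{on }\Gamma_D,\quad 1\le k\le M. \tag{13}$$

*Step 4: model and tube.* Start with a base block of observables $(x,\kappa(x))$, and let $K$ select its second component. On this block take $F=0$, $B=0$, and $\mathcal W=\mathcal Z$ equal to a box containing its range. Its nominal initial value is zero.

Append the chain $s^{(j)}=g_j(\xi)-g_j(0)$, $0\le j<M$. Define its blocks of $F$ and $B$ by
$$(s^{(j)})^+=s^{(j+1)}+H_{j+1}^\top v+w^{(j)},\qquad s^{(M)}:=0.$$
By (13), the residuals lie in a box $\mathcal W$ whose upper corner has entries $g_{j+1}(0)-g_j(0)$. The box $\mathcal Z=\bigoplus_{k<M}F^k\mathcal W$ is invariant, and its upper corner $\bar z$ has entries $-\eta-g_j(0)$. Stack all blocks, take products of the boxes, and put $A=F-BK$. This is a lifted model.

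The row of the chain is
$$r(s,u)=s^{(0)}+g_0(0)+b^\top(u-Ks).$$
It equals $\phi(\xi,u)$ at $s=\Psi(\xi)$. Its tightening is $\bar r(s,u)=s^{(0)}-\eta+b^\top(u-Ks)$, so $\bar r(0,0)=-\eta$.

Given a plan in $\mathcal P$, initialize the chain at its measured value minus $\bar z$, that is, $\hat s_0^{(j)}=g_j(\xi)+\eta$. For $k<M$, (12) gives
$$\bar r(\hat s_k,\hat u_k)=g_k(\xi)+\beta_k(c)\le-\eta.$$
For $k\ge M\ge L+N$, both $\hat s_k^{(0)}$ and $c_k$ vanish, and the value is $-\eta$. The chains are initialized independently, so all rows are feasible together. $\square$

**Remark 1.** The recursion (11) is a Bellman recursion in which input corrections are priced by $H_k$. The chain observables can also be taken from any dense subspace of $C(\Xi_D)$ containing the constants, such as the polynomials. Replace $g_k$ by $\tilde g_k$ with $2k\varepsilon\le\tilde g_k-g_k\le(2k+1)\varepsilon$, keeping $\tilde g_M$ constant. Then (13) persists, the row can only increase, and the margin decreases by at most $(2M+1)\varepsilon$.

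### 3.2 Existence of designs and minimal tightening

**Theorem 1 (Exact conditions).** Consider the condition
$$(\mathbb E x_0,\mathbb E u_0)\in\operatorname{int}\Omega. \tag{14}$$

(a) Let $\Omega$ be a polytope. A direct design certifying $\mathcal P$ exists if and only if (14) holds for every balanced history. If one exists, one exists without delays.

(b) For each $D\ge0$, a design with $D$ delays certifying $\mathcal P$ exists if and only if (14) holds for every balanced history that is pinned in $\Xi_D$.

**Proof.** (a) For a direct design, Lemma 1 gives
$$\ell_i(\mathbb Ex_0,\mathbb Eu_0)\le\mathbb E\,r_i(\Psi(\xi_0),u_0)<0.$$
Conversely, apply Lemma 2 with $\phi_i=\ell_i$. The condition does not depend on $D$: the memory of a history can be discarded, and a history without memory can be given zero initial memory.

(b) Let a balanced history be pinned at $\xi^*$. Since rows are affine, Lemma 1 gives $r_i(\Psi(\xi^*),\mathbb Eu_0)<0$ for all $i$. Then (4) yields (14).

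For the converse, choose $\bar R$ larger than $\|u_0\|_\infty$ on all histories. The set
$$\mathcal B=\{(\xi,u)\in\Xi_D\times[-\bar R,\bar R]^m:(x,u)\notin\operatorname{int}\Omega\}$$
is compact. Fix $(\xi^*,u^*)\in\mathcal B$. The values of $\mathbb Eu_0$ over balanced histories pinned at $\xi^*$ form a compact convex set, possibly empty. By hypothesis it excludes $u^*$. Choose an affine function $\beta$ that is negative on this set and positive at $u^*$, and put
$$\phi(\xi,u)=\beta(u)-\lambda\|\xi-\xi^*\|.$$
Apply (P) on the set of balanced laws, with $\mu=\mathbb E\|\xi_0-\xi^*\|$. For large $\lambda$, all these laws satisfy $\mathbb E\phi(\xi_0,u_0)<0$, while $\phi(\xi^*,u^*)>0$.

Finitely many of the open sets $\{\phi>0\}$ cover $\mathcal B$. Apply Lemma 2 to the corresponding functions together with $\pm u^{(l)}-\bar R$, $l=1,\dots,m$. If all resulting rows are negative at $(\Psi(\xi),u)$, then $\|u\|_\infty<\bar R$ and $(\xi,u)\notin\mathcal B$. This is (4). $\square$

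Next let $g$ be continuous on $\mathcal Y$. If a lifted model satisfies $g(x)\le a^\top\Psi(\xi)+e$ on $\Xi_D$, then convergence to the tube gives $\limsup_k g(x_k)\le\tau$, where
$$\tau=e+\max_{z\in\mathcal Z}a^\top z.$$
For r-KMPC and $g(x)=\theta^\top x$, the constraint tightening $\max\theta^\top(C\mathcal Z\oplus\mathcal V)$ is such a number.

**Theorem 2 (Minimal tightening).** The infimum of $\tau$ over all lifted models and all such pairs $(a,e)$ is
$$\tau^*(g)=\max\{\mathbb E\,g(x_0):\text{ balanced histories with }T=\infty\}.$$
It can be approached without delays, simultaneously for finitely many functions $g$.

Suppose in addition that $\kappa=0$, $\mathcal Y=\mathcal X$, $g$ is 1-Lipschitz, and every $f(\cdot,u)$, $u\in\mathcal U$, is $\rho$-Lipschitz on $\mathcal X$ with $0<\rho<1$. Then, for each $M\ge1$, $n+M$ observables achieve
$$\tau<\tau^*(g)+2\rho^M\operatorname{diam}\mathcal X.$$

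**Proof.** Take $\mathcal P=\emptyset$, so that every history has $T=\infty$. For $t>\tau$, the row $a^\top s+e-t$ is strictly feasible, and Lemma 1 gives $\tau^*(g)<t$. For $t>\tau^*(g)$, Lemma 2 with $D=0$ and $\phi=g-t$ gives $\tau<t$. That lemma treats finitely many functions at once.

For the last claim, let $t=\tau^*(g)+2\rho^M\operatorname{diam}\mathcal X$. Take a finitely supported random $M$-step trajectory with zero-mean inputs. Restart it from rest at the origin with the same inputs and disturbances. This gives a balanced infinite history and moves the endpoint by at most $\rho^M\operatorname{diam}\mathcal X$. Hence the original trajectory has $\mathbb Eg(x_0)<t$.

The separation in Step 1, applied to $M$-step trajectories, now gives (10) for $g_0=g-t$. For empty $\mathcal P$, Steps 3 and 4 use nothing else. Since $\kappa=0$, the base block needs only $x$. $\square$

A single read-out matrix couples the predictions of different facets, and the dual object changes accordingly. Let $\Omega$ be a polytope, let $D=0$, and put $y(x)=(x,\kappa(x))$. A *flow* is a family of nonnegative measures $\pi_{ij}$ on $\Gamma_0$, indexed by facets $i$ and lags $j\ge1$, with two properties:

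- The masses $\lambda_i=\pi_{ij}(\Gamma_0)$ do not depend on $j$ and sum to one.
- For every $j$, every continuous $g:\mathcal Y\to\mathbb R^{n+m}$ and every $H\in\mathbb R^{(n+m)\times m}$,
$$\sum_i\int\theta_i^\top\big(g(x)+Hv\big)\,d\pi_{ij}=\sum_i\int\theta_i^\top g(x^+)\,d\pi_{i,j+1}. \tag{15}$$

Its *value* is $\sum_i\int\theta_i^\top y(x^+)\,d\pi_{i1}$.

**Theorem 3 (Nonemptiness for r-KMPC).** Let $\Omega$ be a polytope. An r-KMPC model with ancillary law $\kappa$ satisfying (5) exists if and only if every flow has value less than one.

### 3.3 Convex universality

We now describe convex robust MPC without reference to a linear model.

**Definition 4 (Convex certificate).** A convex certificate for $\mathcal P$ is a continuous function $J:\Xi_{D_0}\times\mathcal C\to\mathbb R$, for some $D_0\ge0$, such that:

- **(C1)** $J(\xi,\cdot)$ is convex for every $\xi$.
- **(C2)** $J(\xi,c)<0$ implies $(x,\kappa(x)+c_0)\in\operatorname{int}\Omega$.
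- **(C3)** $J(\xi^+,\sigma c)\le J(\xi,c)$ whenever $(\xi,\kappa(x)+c_0,\xi^+)\in\Gamma_{D_0}$.
- **(C4)** $J(\xi,c)<0$ if $(x,c)\in\mathcal P$. Also $J(\xi_0,0)<0$ if $\xi_0$ ends a trajectory with infinite past on which $u=\kappa(x)$.

For $\eta>0$, the constraint $J\le-\eta$ is convex in the plan, safe, and recursively feasible. The dependence of $J$ on $\xi$ may be nonlinear, so state-dependent input gains and tube sizes are allowed.

**Theorem 4 (Convex universality).** A design with finitely many delays certifies $\mathcal P$ if and only if $\mathcal P$ has a convex certificate.

**Proof.** (i) *Necessity.* Given a certifying design, define
$$J(\xi,c)=\min_{z\in\mathcal Z}\ \sup_{i,\,k\ge0}\bar r_i(\hat s_k,\hat u_k),\qquad \hat s_0=\Psi(\xi)-z.$$
The supremum is over affine functions of $(\hat s_0,c)$ with uniformly bounded coefficients. Hence $J$ is continuous, and convexity of $\mathcal Z$ gives (C1). The terms with $k=0$ and (4) give (C2). If the first planned input is applied, then $\Psi(\xi^+)-\hat s_1\in F\mathcal Z\oplus\mathcal W\subseteq\mathcal Z$, which gives (C3).

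The first part of (C4) is strict feasibility. For the second, (7) gives $\Psi(\xi_0)\in\mathcal Z$, so $\hat s_0=0$ is available.

(ii) *Sufficiency.* Choose $\eta>0$ with $J\le-\eta$ for all plans in $\mathcal P$, and put $\mu=\eta/(\eta+\max|J|)$. Suppose that no design certifies $\mathcal P$. Fix an integer $\nu\ge1$, and let $E=\nu(\nu+1)$ and $D=D_0+E$. By Theorem 1(b), some balanced history pinned in $\Xi_D$ violates (14).

For $j\le E$, on the event $\{T\ge j\}$, the truncation of $\xi_{-j}$ to $D_0$ delays is a subvector of $\xi_0$. It is therefore a deterministic vector $\zeta_j$. For $1\le j\le E$, the input $u_{-j}$ is also deterministic on this event. Put
$$m_j=\Pr(T\ge j),\qquad q_j=\mathbb E[p_{-j}\mid T\ge j].$$
We claim that, for $0\le j\le E$,
$$m_j>0,\qquad m_jJ(\zeta_j,q_j)\ge\eta(1-m_j). \tag{16}$$

For $j=0$, we have $m_0=1$ and $\mathbb Eu_0=\kappa(x_0)+[q_0]_0$. The claim follows from (C2).

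Assume (16) for some $j<E$. On $\{T=j\}$, the plan belongs to $\mathcal P$, so $J(\zeta_j,p_{-j})\le-\eta$. If $m_{j+1}=0$, Jensen's inequality would give $J(\zeta_j,q_j)\le-\eta$, contrary to (16). Thus $m_{j+1}>0$, and
$$m_jq_j=m_{j+1}\sigma q_{j+1}+\mathbb E[p_{-j}\mathbf 1_{\{T=j\}}].$$
Since $\mathbb Ed_{j+1}=0$, the deterministic correction $v_{-j-1}$ equals $[q_{j+1}]_0$. Hence (C3) applies to the transition from $\zeta_{j+1}$ to $\zeta_j$ with the plan $q_{j+1}$. Together with Jensen's inequality, this gives
$$\begin{aligned}
m_jJ(\zeta_j,q_j)&\le m_{j+1}J(\zeta_j,\sigma q_{j+1})-\eta(m_j-m_{j+1})\\
&\le m_{j+1}J(\zeta_{j+1},q_{j+1})-\eta(m_j-m_{j+1}).
\end{aligned}$$
This proves (16) for $j+1$.

By (16), $m_j\ge\mu$ and $J(\zeta_j,q_j)\ge0$ for all $j\le E$. Moreover, $p_{-j}=0$ unless $j\le T<j+N$. Therefore
$$\sum_{j\le E}\|q_j\|\le\frac R\mu\sum_{j\le E}\Pr(j\le T<j+N)\le\frac{RN}\mu.$$
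Split the lags $0,\dots,E-1$ into $\nu$ windows of $\nu+1$ consecutive lags. On one window, all $\|q_j\|$ are at most $\varepsilon_\nu=RN/(\mu\nu)$. That window gives a $\nu$-step trajectory in $\Xi_{D_0}$ with $\|v\|\le\varepsilon_\nu$ at every step. Its endpoint $\zeta$ satisfies $J(\zeta,q)\ge0$ for some $q$ with $\|q\|\le\varepsilon_\nu$.

Let $\nu\to\infty$ and take a diagonal subsequence. The limit is a trajectory with infinite past on which $u=\kappa(x)$, and its endpoint satisfies $J(\zeta,0)\ge0$. This contradicts (C4). $\square$

To compare with nonlinear robust MPC, we use the following terminal ingredients.

**Assumption 1.** The set $\Omega$ is a polytope. The maps $f$, $\kappa$ and a function $V_f:\mathbb R^n\to\mathbb R$ are defined and $C^2$ everywhere, and $V_f$ has compact sublevel sets. With $\mathcal X_f=\{V_f\le0\}$:

1. For $x\in\mathcal X_f$, all $\ell_i(x,\kappa(x))$ and all $V_f(f(x,\kappa(x))+w_o)$, $w_o\in\mathcal W_o$, are negative.
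2. Every forward trajectory under $u=\kappa(x)$ that satisfies the constraints forever meets $\mathcal X_f$.

The exact worst-case constraint value of a plan is
$$G(x,c)=\max_{w_{o,0},\dots,w_{o,N-1}\in\mathcal W_o}\max\Big\{\max_{i,\,k<N}\ell_i(x_k,u_k),\ V_f(x_N)\Big\},$$
where $x_0=x$, $u_k=\kappa(x_k)+c_k$ and $x_{k+1}=f(x_k,u_k)+w_{o,k}$. Nonlinear robust MPC with this input parametrization imposes $G\le0$.

**Corollary 1 (Quadratic margin).** Under Assumption 1, there is a constant $\Lambda<\infty$ such that every compact family of plans satisfying
$$G(x,c)+\Lambda\|c\|^2<0$$
is certified by a design with finitely many delays. The constant depends on the problem data, including $N$ and $R$, but not on the family.

**Proof.** By compactness, there is an $\epsilon>0$ such that the quantities in Assumption 1(1) are at most $-\epsilon$ whenever $V_f(x)\le\epsilon$. If $G(x,c)\le\epsilon$ and the first planned input is applied, it follows that
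$$G(x^+,\sigma c)\le\max\{G(x,c),-\epsilon\}.$$
Choose a nondecreasing $C^2$ function $\chi$ that is constant on $(-\infty,-\epsilon]$ and on $[\epsilon,\infty)$, with $\chi(0)=0$ and $\chi'(0)>0$. Then $\chi(G(x^+,\sigma c))\le\chi(G(x,c))$, whatever the value of $G(x,c)$.

The function $\chi(G)$ is a maximum of $C^2$ functions of $c$. Their Hessians are bounded in norm by some $2\Lambda_0$ on $\mathcal Y\times\mathcal C\times\mathcal W_o^N$. Thus
$$J(x,c)=\chi(G(x,c))+\Lambda_0\|c\|^2$$
satisfies (C1). It satisfies (C2) because $J<0$ implies $G<0$, and (C3) because $\|\sigma c\|\le\|c\|$.

As $G$ is bounded, there is an $\alpha>0$ with $\chi(G)\le\alpha G$ wherever $G\le0$. Taking $\Lambda=\Lambda_0/\alpha$ gives the first part of (C4).

For the second part, consider a trajectory with infinite past under $u=\kappa(x)$. Some past state has $V_f\le\epsilon$. Otherwise, a limit of time shifts would be a forward trajectory that satisfies the constraints and stays in $\{V_f\ge\epsilon\}$, contradicting Assumption 1(2). Hence $V_f(x_0)\le-\epsilon$ and $G(x_0,0)\le-\epsilon$. Theorem 4 now applies. $\square$

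## 4 Examples

In Sections 4.1 and 4.2 there is no disturbance, and every state and input coordinate is constrained to $[-1,1]$.

### 4.1 The four architectures differ

Take $\mathcal P=\emptyset$, so that only the nonemptiness of the tightened constraints is at issue.

*Direct designs are stronger than r-KMPC.* Let $x^+=(0,2x^{(1)}u)$. With $\kappa=0$, every infinite history ends at $(x_0,u_0)=0$. By Theorems 1(a) and 2, a direct design exists, and the minimal state tightening is zero.

For r-KMPC with any dictionary and gain, the error $x^+-CA\Psi(x)-CBu$ lies in $C\mathcal Z\oplus\mathcal V$. Sum its second coordinate over $x=(\pm1,0)$ and $u=\pm1$, with signs $x^{(1)}u$. The model terms cancel and the result is $8$. The tube thus has width at least $4$ in that coordinate, and (5) fails.

*General rows are stronger than direct ones.* Let $x^+=5u^3$. After resting at the origin, apply $u_{-1}=1$ with probability $1/3$ and $u_{-1}=-1/2$ otherwise. This history is balanced for every $\kappa$, and $\mathbb Ex_0=5/4$. No direct design exists.

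With $\kappa=0$, however, a pinned endpoint determines $u_{-1}$, and balance forces $u_{-1}=0$. Theorem 1(b) gives a design without delays.

*Delays add power even when the state is measured.* Let $x^+=2u^2$. After resting at the origin, apply $u_{-1}=\pm1$ with equal probabilities. This history is balanced and pinned at $x_0=2$, so no design without delays exists for any $\kappa$. With $D=1$ and $\kappa=0$, pinning fixes $u_{-1}$, balance makes it zero, and a design exists.

### 4.2 An input gain that changes sign

Let $x^+=(0,0,x^{(1)}u+2x^{(2)})$, $\kappa=0$ and $N=2$. Assumption 1 holds with
$$V_f(x)=(x^{(1)})^2+8(x^{(2)})^2+(x^{(3)})^2-\tfrac12.$$
For small $\delta>0$, the two plans $x=(\pm\frac12,\frac12,0)$, $c=(\mp\delta,0)$ have $G=-\delta/2$. By Corollary 1, one design with a constant matrix $B$ certifies both, although they need corrections of opposite sign.

Delays are necessary for this. Choose either plan with equal probability, take $T=1$, and apply the input of the other plan. The history is balanced and ends surely at $(0,0,1+\delta/2)\notin\mathcal X$.

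### 4.3 A non-affine benchmark

The third example of [1] is
$$\dot x^{(1)}=x^{(2)},\qquad \dot x^{(2)}=(x^{(1)})^2+0.15u^3+0.1\big(1+(x^{(2)})^2\big)u+\sin(0.1u),$$
plus a bounded disturbance. The constraints are $|x^{(i)}|\le2.5$ and $|u|\le25$, and the sampling period is $0.005$.

Start from rest with zero disturbance. Apply $u=25$ with probability $1/3$ and $u=-12.5$ otherwise. In the first case $\dot x^{(2)}>2340$. In the second, $\dot x^{(2)}>-300$ as long as $|x^{(2)}|\le1.5$. For forward Euler or exact sampling,
$$\mathbb E\,x_0^{(2)}>\tfrac13(11.7)-\tfrac23(1.5)=2.9>2.5.$$
By Theorem 1(a), condition (5) fails for every dictionary and gain if the residual bound covers $\Omega$ and the read-out bound covers $\mathcal Y$. This does not contradict the simulations in [1], whose uncertainty sets were validated statistically. It shows that more observables or more data cannot turn that validation into a deterministic guarantee on the stated sets.

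## 5 Conclusions

For a prescribed ancillary law, zero-mean input perturbations determine exactly which plans a tube-based Koopman controller can certify with a strict margin. For direct designs they impose a limit that no dictionary or delay removes, and value-function observables approach that limit. With delays and general lifted inequalities, constant matrices and a rigid tube are as powerful as any convex certificate.

The results concern feasibility and say nothing about closed-loop cost. For a single read-out matrix, the exact criterion covers the nonemptiness assumption only. Apart from the contractive case of Theorem 2, the compactness arguments do not bound the number of observables, rows or delays. Finding such bounds, and learning the construction efficiently from data, remain open.

## Appendix A. Proof of Theorem 3

For continuous maps $g_j:\mathcal Y\to\mathbb R^{n+m}$ and matrices $H_j$, write
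$$e_j=g_{j-1}(x^+)-g_j(x)-H_jv\quad\text{on }\Gamma_0.$$

(i) *Necessity.* Let $\Pi$ stack $C$ and $K$, and let $t_i$ be the maximum of $\theta_i^\top$ over $\Pi\mathcal Z\oplus(\mathcal V\times\{0\})$. Condition (5) says that all $t_i<1$.

Take $g_j=\Pi F^j\Psi$ and $H_j=\Pi F^{j-1}B$. By (2), $e_j\in\Pi F^{j-1}\mathcal W$. Since $\mathcal Z\supseteq\bigoplus_{j<M}F^j\mathcal W$ for every $M$,
$$t_i\ge\max_{\Gamma_0}\theta_i^\top(y-g_0)(x^+)+\sum_{j=1}^M\max_{\Gamma_0}\theta_i^\top e_j.$$
Given a flow, multiply by $\lambda_i$. Bound the first term below by its integral against $\pi_{i1}$, and the others by their integrals against $\pi_{ij}$. After summing over $i$, the terms telescope by (15), leaving
$$\sum_i\lambda_it_i\ge\sum_i\int\theta_i^\top y(x^+)\,d\pi_{i1}-\sum_i\int\theta_i^\top g_M(x^+)\,d\pi_{i,M+1}.$$
As $g_M\to0$ uniformly, the value is at most $\sum_i\lambda_it_i<1$.

(ii) *Sufficiency.* Let $\mathcal M$ be the set of families $(\pi_{ij})$ satisfying the mass condition. It is compact and convex in the product of the weak topologies. By compactness, there is an $M$ such that every family satisfying (15) for $j<M$ has value less than one.

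Fix $g_0=y$, $g_M=0$ and $H_M=0$, and consider
$$\mathcal L=\sum_{j=1}^M\sum_i\int\theta_i^\top e_j\,d\pi_{ij}.$$
Its infimum over $(g_j,H_j)_{1\le j<M}$ is the value of the family if (15) holds for $j<M$, and is $-\infty$ otherwise. The function $\mathcal L$ is affine and continuous in each argument, and $\mathcal M$ is compact and convex. The minimax theorem [16] therefore allows the infimum and the maximum over $\mathcal M$ to be exchanged. Hence some $g_j,H_j$ satisfy
$$\max_{\mathcal M}\mathcal L=\max_i\sum_{j=1}^M\max_{\Gamma_0}\theta_i^\top e_j<1.$$
Subtracting $g_j(0)$ from each $g_j$ leaves these sums unchanged.

Take $\Psi=(g_0,\dots,g_{M-1})$, let $F$ be the block shift, and let $B$ stack $H_1,\dots,H_M$. Let $C$ and $K$ select the two parts of the first block, and put $A=F-BK$ and $\mathcal V=\{0\}$. The residual is $(e_1,\dots,e_M)$. Let $\mathcal W$ be the convex hull of its range and $\mathcal Z=\bigoplus_{j<M}F^j\mathcal W$. Then
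$$t_i=\sum_{j=1}^M\max_{\Gamma_0}\theta_i^\top e_j<1$$
for all $i$, which is (5). $\square$
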